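# Mean-field risk measures and Fourier norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a mean-field BSDE whose driver is Lipschitz in the law, for a weighted Fourier norm, can define a risk measure. The drivers are deterministic, with bounded continuous derivatives. For the Gaussian norm used by Agram and Choutri, monotonicity of the initial value forces the driver, at each time, to ignore either the law or the variable $z$. Among weights $w$ with $x^2w(x)$ monotone near $0+$, this happens exactly when $\int_{0+}dx/(x^2w(x))=\infty$. For time-independent drivers, convexity forces the same alternative for every weight. As an application, we study the minimal risk in a complete market when the driver sees only the mean.

**Contents.** 1. Introduction · 2. Generalities · 3. Risk measure problem · 4. Mean-field risk minimization · References

## 1. Introduction

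In a mean-field backward stochastic differential equation (MF-BSDE), the driver depends on the law $N(t)=\mathcal L(Y(t))$ of the solution:
$$dY(t)=-g(t,Y(t),Z(t),N(t))\,dt+Z(t)\,dB(t),\qquad Y(T)=\xi. \tag{1.1}$$
The risk of the position $\xi$ is $\varphi(\xi)=-Y(0)$. A risk measure should be *monotone*, meaning that $\xi\le\xi'$ implies $\varphi(\xi)\ge\varphi(\xi')$. It is usually also required to be convex.

Buckdahn, Li and Peng [BLP09] proved a comparison theorem for drivers that increase with the mean-field variable, and gave two drivers for which comparison fails. Further comparison theorems, and the resulting risk measures, appear in [AHØ18, CDMS23]. Agram and Øksendal [AØ19] replaced the Wasserstein distance by the Hilbert norm
$$\|\mu\|_w^2=\int|\hat\mu(x)|^2w(x)\,dx,\qquad w(x)=e^{-x^2}.$$
Agram and Choutri [AC19] study optimal control for drivers that are Lipschitz in this norm. They then construct risk measures from the driver
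$$-r(t)y-r'(t)\bar n+F(t,z), \tag{1.2}$$
where $\bar n$ is the mean of the law $n$, and minimize the risk of a portfolio. If $r'\ne0$, the driver (1.2) lies outside their Lipschitz class, because the Gaussian norm is bounded on probability measures and the mean is not.

Our aim is to find how far this construction of risk measures can be taken with such norms. For deterministic drivers with bounded continuous derivatives, we prove the following.

* If $\varphi$ is monotone and $g$ is Lipschitz for the Gaussian norm, then at each time $g$ is independent of $z$ or independent of $n$. If $x^2w(x)$ is monotone near $0+$, the same holds for $\|\cdot\|_w$ if and only if $\int_{0+}dx/(x^2w(x))=\infty$ (Theorem 3.5).
* If $\varphi$ is convex and $g$ is time-independent, this alternative holds for every weight. Adding the mean to the norm gains only the drivers $f(y,z,\bar n)$, provided $g$ depends on $z$ at every Dirac mass (Theorem 3.6).
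* If such a driver $f$ gives a monotone risk measure, the minimal risk in the market of [AC19], under full information, is either $-\infty$ or that of a BSDE without mean-field term (Corollary 4.2).

The cited comparison results give sufficient conditions or single counterexamples. Ours exclude whole classes of drivers, and their hypotheses concern only $Y(0)$ at one horizon. Theorems 3.5 and 3.6 do not cover random or nondifferentiable drivers.

Several ideas come from elsewhere. The adjoint equation is of the usual mean-field type [CD15]. Reading off a driver from short time intervals goes back to [BCH+00], and our use of Girsanov's theorem is that of the support theorem [SV72]. The integral test has the form of the Chung–Fuchs recurrence criterion. A different "collapse to the mean" is known for law-invariant functionals [Lie26]; we do not assume law invariance.

Section 2 collects the tools, and Section 3 proves the two main theorems. Section 4 treats the portfolio problem and corrects the quadratic example of [AC19].

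## 2. Generalities

Let $B$ be a one-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. We write $\mathcal S^2$ for the continuous adapted processes with $E\sup_t|Y(t)|^2<\infty$, and $\mathbb L^2$ for the progressive processes with $E\int_0^TZ^2dt<\infty$. The set $\mathcal P_2$ of laws on $\mathbb R$ with finite second moment carries the Wasserstein distance $W_2$. Constants $C$ may change between lines.

**Definition 2.1.** A *weight* is an even measurable function $w:\mathbb R\setminus\{0\}\to(0,\infty)$ with $\int x^2w(x)dx<\infty$. For $n,n'\in\mathcal P_2$ and $\hat n(x)=\int e^{ixv}n(dv)$, put
$$\|n-n'\|_w^2=\int|\hat n-\hat n'|^2w\,dx,\qquad \|n-n'\|_{w,*}^2=|\bar n-\bar n'|^2+\|n-n'\|_w^2 .$$
The weight is *regular* if $x^2w(x)$ is monotone on some interval $(0,x_1]$. In that case we set
$$I(w)=\int_0^{x_1}\frac{dx}{x^2w(x)}.$$

Both norms are bounded by $CW_2$. Whether $I(w)$ is finite does not depend on $x_1$.

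**Example 2.2.** The Gaussian weight and the Sobolev weights $(1+x^2)^{-s}$, $s>3/2$, are regular with $I(w)=\infty$. The weights $|x|^{-\beta}e^{-x^2}$, $\beta<3$, are regular, and $I(w)<\infty$ exactly when $\beta>1$.

We call a bounded continuous function $\psi$ *dual* to one of these norms if its primitive $\Psi$ satisfies $|\int\Psi\,d(n-n')|\le C\|n-n'\|$ for all $n,n'\in\mathcal P_2$. We use the Fejér kernel
$$k_\varepsilon(v)=\frac1{2\pi}\int\Big(1-\frac{|x|}\varepsilon\Big)^+e^{ixv}dx=\frac{1-\cos\varepsilon v}{\pi\varepsilon v^2}\ge0 .$$

**Lemma 2.3.**

1. *If $\psi$ is dual to $\|\cdot\|_{w,*}$, it has equal limits at $\pm\infty$. If it is dual to $\|\cdot\|_w$, these limits are zero.*
2. *If $w$ is regular with $I(w)=\infty$, and $\psi\ge0$ is dual to $\|\cdot\|_w$, then $\psi=0$.*
3. *If $w$ is regular with $I(w)<\infty$, the translates of $k_{x_1}$ are dual to $\|\cdot\|_w$ with a common constant.*

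*Proof.* (1) Every linear combination of differences $n-n'$ is a multiple of one such difference. The Riesz theorem therefore gives $a\in\mathbb R$ and a complex $j\in L^2(w\,dx)$ representing the functional $\mu\mapsto\int\Psi d\mu$. At $\mu=\delta_v-\delta_0$ this reads
$$\Psi(v)-\Psi(0)=av+\operatorname{Re}\int(e^{ixv}-1)j(x)w(x)\,dx,$$
with $a=0$ in the case of $\|\cdot\|_w$. By Cauchy–Schwarz, $f=ixjw$ is integrable. Hence $\psi(v)=a+\operatorname{Re}\int e^{ixv}f(x)dx$, and the Riemann–Lebesgue lemma applies.

(2) Put $V=1/(x^2w)$, so that $\int|f|^2V=\int|j|^2w<\infty$. Since $V$ is monotone and not integrable on $(0,x_1]$, it is nonincreasing there.

Suppose $\psi\not\equiv0$. As $k_\varepsilon/\varepsilon\to1/(2\pi)$ locally uniformly, there are $c>0$ and $\varepsilon_0\in(0,x_1]$ such that
$$\int_{-\varepsilon}^\varepsilon|f|\ge\int\psi k_\varepsilon\ge c\varepsilon\qquad(0<\varepsilon\le\varepsilon_0).$$
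Thus $\int_{-\varepsilon}^\varepsilon|f|^2\ge c^2\varepsilon/2$. Integrating over the level sets of $V$ gives $\int|f|^2V\ge\frac{c^2}2\int_0^{\varepsilon_0}V=\infty$, a contradiction.

(3) If $\Psi'=k_{x_1}$, then
$$\int\Psi(v-y)(n-n')(dv)=\frac1{2\pi}\int\Big(1-\frac{|x|}{x_1}\Big)^+e^{-ixy}\,\frac{\hat n(x)-\hat n'(x)}{ix}\,dx .$$
The modulus of this is at most $CI(w)^{1/2}\|n-n'\|_w$. $\square$

Our standing assumption on the driver is the following.

**(A)** The function $g:[0,T]\times\mathbb R^2\times\mathcal P_2\to\mathbb R$ is deterministic and continuous. It has bounded, jointly continuous derivatives $\partial_yg$, $\partial_zg$ and $Dg(t,y,z,n;v)$. The last is defined, with $n_\alpha=(1-\alpha)n+\alpha n'$, by
$$g(t,y,z,n')-g(t,y,z,n)=\int_0^1\!\!\int\Big(\int_0^vDg(t,y,z,n_\alpha;u)\,du\Big)(n'-n)(dv)\,d\alpha. \tag{2.1}$$

A bounded continuous Fréchet derivative $\nabla_ng$ for either norm provides such a function, namely $Dg=\frac d{dv}\langle\nabla_ng,\delta_v-\delta_0\rangle$.

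We say that $g$ is *Lipschitz for* a norm if it is Lipschitz in $n$ for that norm, uniformly in $(t,y,z)$. In that case
$$Dg(t,y,z,n;\cdot)\ \text{is dual to that norm, with a uniform constant.} \tag{2.2}$$
To see this, apply (2.1) to $(1-\varepsilon)n+\varepsilon\nu$ and $(1-\varepsilon)n+\varepsilon\nu'$, divide by $\varepsilon$, and let $\varepsilon\to0$.

Under (A), $g$ is Lipschitz in $(y,z)$, and in $n$ for the distance $W_1$. The usual contraction argument gives, for each $\xi\in L^2(\mathcal F_T)$, a unique solution $(Y,Z)\in\mathcal S^2\times\mathbb L^2$ of (1.1), with Lipschitz dependence on $\xi$. We call it a *trajectory*. Read forwards, (1.1) is a McKean–Vlasov equation. So each pair $(Y(0),Z)\in\mathbb R\times\mathbb L^2$ also determines a trajectory, again with Lipschitz dependence.

We use the comparison theorem [BLP09, Theorem 3.2] in the following form. Suppose that a Lipschitz driver satisfies
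$$g(t,y,z,\mathcal L(\eta))-g(t,y,z,\mathcal L(\eta'))\le CE(\eta-\eta')^+. \tag{2.3}$$
Then $\xi\le\xi'$ implies $Y\le Y'$. The proof given there, by Itô's formula for $((Y-Y')^+)^2$ and Gronwall's lemma, uses the law dependence only through (2.3).

Put $\Phi=-\varphi$, so that $\Phi(\xi)=Y(0)$. We abbreviate $g(t,Y(t),Z(t),N(t))$ to $g(t)$, and similarly for derivatives. The *adjoint process* of a trajectory solves
$$\begin{aligned}d\lambda(t)&=[\partial_yg(t)\lambda(t)+\psi(t,Y(t))]\,dt+\partial_zg(t)\lambda(t)\,dB(t),\qquad\lambda(0)=1,\\ \psi(t,v)&=E[\lambda(t)\,Dg(t,Y(t),Z(t),N(t);v)].\end{aligned} \tag{2.4}$$
Objects belonging to a second trajectory carry a prime, and $\delta Y=Y'-Y$, $\delta Z$, $\delta g$ denote differences.

**Lemma 2.4.**

1. *We have $\|\lambda\|_{\mathcal S^2}+\sup|\psi|\le C$, uniformly over trajectories. If $(Y^k,Z^k)\to(Y,Z)$ in $dt\otimes P$-measure and $N^k(t)\to N(t)$ for a.e. $t$, then $\lambda^k\to\lambda$ in $\mathcal S^2$.*
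2. *For any two trajectories,*
$$\Phi(\xi')-\Phi(\xi)-E[\lambda(T)(\xi'-\xi)]=E\int_0^T\big\{\lambda(\delta g-\partial_yg\,\delta Y-\partial_zg\,\delta Z)-\psi(t,Y)\delta Y\big\}dt. \tag{2.5}$$
3. *The map $\Phi$ is $C^1$ on $L^2(\mathcal F_T)$, with $\nabla\Phi(\xi)=\lambda(T)$. For every constant $m$, $E\nabla\Phi(m)>0$.*

*Proof.* Equation (2.4) is linear with bounded coefficients, which gives existence, uniqueness and the bounds. The process $\lambda^k-\lambda$ solves the $k$-th equation with zero initial value and forcing terms, obtained by applying the differences of the coefficients to $\lambda$. These tend to zero in $\mathbb L^2$ by dominated convergence, proving (1).

Part (2) is Itô's formula for $\lambda\,\delta Y$.

For (3), let tildes denote an independent copy. By (2.1) and Fubini's theorem, the right side of (2.5) equals
$$E\tilde E\int_0^T\lambda\,(a\,\delta Y+b\,\delta Z+c\,\delta\tilde Y)\,dt,$$
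where $a,b,c$ are bounded and tend to zero in measure as $\xi'\to\xi$. By Cauchy–Schwarz this is $o(\|\xi'-\xi\|_2)$. Continuity of the gradient follows from (1). Finally, if $\xi=m$, then $Y$ is deterministic and $Z=0$. So $E\lambda$ solves a scalar homogeneous linear ODE starting at $1$, and stays positive. $\square$

## 3. Risk measure problem

We assume (A) in this section. The laws at which the driver depends on $z$ form the set
$$O_t=\{n\in\mathcal P_2:\ \partial_zg(t,\cdot,\cdot,n)\not\equiv0\}.$$
The set of pairs $(t,n)$ with $n\in O_t$ is open.

The idea is to construct a rare event on which $\lambda$ almost vanishes. A change of the position on this event reaches $Y(0)$ essentially only through the law. This isolates the mean-field term.

### 3.1. Necessary conditions

**Lemma 3.1.** *Let $(Y,Z)$ be a trajectory, and let $s\in(0,T]$ satisfy $N(s)\in O_s$. Let $(y_*,\ell_*)$ lie in the support of the law of $(Y(s),\lambda(s))$, and let $v\in\mathbb R$. There are arbitrarily small and arbitrarily large $q>0$ with the following property. For every $\varepsilon>0$, some trajectory satisfies $Y'(0)=Y(0)$, $\|Z'-Z\|_{\mathbb L^2}<\varepsilon$, $Z'=Z$ on $(s,T]$, and*
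$$P\big(|Y'(s)-v|+|\lambda'(s)-q\ell_*|<\varepsilon\big)>0 .$$

*Proof.* *Step 1: a deterministic loop.* Put $\gamma(y,z)=\partial_zg(s,y,z,N(s))$. For step functions $\zeta,b$ on $[0,1]$, define
$$X_y(\tau)=y+\int_0^\tau\zeta b,\qquad Q(y)=\exp\int_0^1\gamma(X_y(\tau),\zeta(\tau))\,b(\tau)\,d\tau .$$
On an interval where $\zeta=z\ne0$, we can choose $b$ to move $X$ from its current position $a$ to any $a'$. This move adds $z^{-1}\int_a^{a'}\gamma(u,z)du$ to $\ln Q$.

Choose $y_0$ and $z_0\neq0$ with $\gamma(y_0,z_0)\ne0$. Move from $y_0$ to a nearby point $y_1$ using $z_0$, and return using a large $z$. Since $\gamma$ is bounded, the return contributes $O(1/z)$. The loop therefore makes a nonzero contribution, whose sign we select by placing $y_1$ on the appropriate side of $y_0$.

Now go from $y_*$ to $y_0$, repeat the loop many times, and go to $v$. This gives $\zeta,b$ with $X_{y_*}(1)=v$ and with $q=Q(y_*)$ as small or as large as desired.

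*Step 2: following the loop.* For small $h$, put $H=(s-h,s]$ and $\tau_t=(t-s+h)/h$. Let $Z'(t)=\zeta(\tau_t)$ on $H$ and $Z'=Z$ elsewhere, and keep $Y(0)$. Then $(Y',\lambda')=(Y,\lambda)$ up to time $s-h$. As $h\to0$ we have $Z'\to Z$ in $\mathbb L^2$, so $\sup_HW_2(N'(t),N(s))\to0$.

Let $P^h\sim P$ be the Girsanov measure under which $dW=dB-h^{-1}b(\tau_t)1_Hdt$ defines a Brownian motion. It agrees with $P$ on $\mathcal F_{s-h}$. The deterministic coefficients $N'$ and $\psi'$ remain those computed under $P$. On $H$,
$$dY'=h^{-1}(\zeta b)(\tau_t)\,dt-g\,dt+\zeta(\tau_t)\,dW,\qquad |g|\le C(1+|Y'|).$$
Gronwall's lemma gives $\sup_H|Y'(t)-X_{Y(s-h)}(\tau_t)|\to0$ in $P^h$-probability. By variation of constants,
$$\lambda'(s)=e^{L(s)}\Big(\lambda(s-h)+\int_He^{-L(t)}\psi'(t,Y'(t))\,dt\Big),$$
where $L(s-h)=0$ and, with derivatives taken along the new trajectory,
$$dL=h^{-1}b(\tau_t)\,\partial_zg\,dt+\partial_zg\,dW+\big(\partial_yg-\tfrac12(\partial_zg)^2\big)dt .$$
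The first term has total variation bounded uniformly in $h$. By continuity of $\partial_zg$, its integral over $H$ is $\ln Q(Y(s-h))+o(1)$ in $P^h$-probability. The integrals of the other two terms tend to zero uniformly on $H$ in the same sense. Since $\psi'$ is bounded,
$$(Y'(s),\lambda'(s))=\big(X_{Y(s-h)}(1),\,Q(Y(s-h))\lambda(s-h)\big)+o(1).$$
The maps $y\mapsto X_y(1)$ and $Q$ are continuous, and $(Y,\lambda)(s-h)\to(Y,\lambda)(s)$ in law. The required event thus has positive $P^h$-probability for small $h$, and hence positive $P$-probability. $\square$

For $\xi\in L^2(\mathcal F_T)$ and $z\in\mathbb R$, define the bounded continuous function
$$\psi_{\xi,z}(v)=E[\nabla\Phi(\xi)\,Dg(T,\xi,z,\mathcal L(\xi);v)].$$
By (2.2), it is dual to each of our norms for which $g$ is Lipschitz.

**Proposition 3.2.** *Let $\mathcal L(\xi)\in O_T$ and $z\in\mathbb R$.*

1. *If $\nabla\Phi(\eta)\ge0$ whenever $\mathcal L(\eta)\in O_T$, then $\psi_{\xi,z}\ge0$.*
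2. *If $\varphi$ is convex, then $\psi_{\xi,z}$ is nonincreasing.*

*Proof.* Write $\psi_*=\psi_{\xi,z}$ and fix $v$. For small $h$, put $s=T-h$ and $H=(s,T]$. Along the trajectory of $\xi$ we have $N(s)\in O_s$. Keep its initial value, replace its $Z$ by $z$ on $H$, and apply Lemma 3.1 with small $q$ and $\varepsilon=h^2/2$.

We obtain a trajectory $(Y,Z)$, depending on $h$, with $Z=z$ on $H$, and an event $A\in\mathcal F_s$ of probability $p>0$ on which
$$|Y(s)-v|+|\lambda(s)|\le h^2 .$$
Since $\mathcal F_s$ is atomless, we may assume $p\le h$.

As $h\to0$, these trajectories converge to that of $\xi$. By Lemma 2.4, $(Y(t),\lambda(t))\to(\xi,\nabla\Phi(\xi))$ in $L^2$, and so $\psi(t,\cdot)\to\psi_*$ locally uniformly. These limits, and all estimates below, are uniform in $t\in H$.

Write $E_A=E[\,\cdot\,|A]$. Gronwall's lemma on $H$ gives $E_A|Y(t)-v|^2\le Ch$ and the first of the following estimates. The second is then a consequence of the convergence and boundedness of $\psi$:
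$$E_A\lambda(t)^2\le Ch^2,\qquad E_A|\psi(t,Y(t))-\psi_*(v)|^2\to0 . \tag{3.1}$$

(1) For small $h$ we have $N(T)\in O_T$. By (2.4) and (3.1),
$$0\le E_A\lambda(T)=h\psi_*(v)+o(h).$$

(2) Fix $a\in\mathbb R$. Define a second trajectory by $Y'(0)=Y(0)$ and $Z'=Z+ah^{-1/2}1_A1_H$. Put $G(t)=ah^{-1/2}(B(t)-B(s))$. The trajectories agree up to time $s$, and on $H$
$$\delta Y(t)=1_AG(t)-\int_s^t\delta g,\qquad|\delta g|\le C\big(|\delta Y|+E|\delta Y|+h^{-1/2}1_A\big).$$
Three successive applications of Gronwall's lemma give
$$E|\delta Y|\le Cp,\qquad|\delta Y|\le Cph\ \text{ on }A^c,\qquad E_A|\delta Y-G|^2\le Ch. \tag{3.2}$$
In particular $W_2(N'(t),N(t))\to0$. From (3.1), (3.2) and $E_AG=0$ we get
$$E\big[|\lambda|(|\delta Y|+|\delta Z|)\big]\le Cp\sqrt h,\qquad E[\psi(t,Y)\delta Y]=o(p).$$
Up to $o(p)$, the expected integrand in (2.5) is therefore
$$E\big[\lambda\,(g(t,Y,z,N')-g(t,Y,z,N))\big]=E\int_{Y(t)}^{Y'(t)}\tilde\psi(t,u)\,du. \tag{3.3}$$
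Here we used (2.1), with
$$\tilde\psi(t,u)=\int_0^1E[\lambda\,Dg(t,Y,z,(1-\alpha)N+\alpha N';u)]\,d\alpha.$$
This function is bounded and tends to $\psi_*$ locally uniformly. If $\Psi_*$ is a primitive of $\psi_*$, then (3.2) shows that (3.3) equals
$$p\,E[\Psi_*(v+G(t))-\Psi_*(v)]+o(p).$$

Since $\Phi$ is concave, the left side of (2.5) is nonpositive. Divide by $ph$ and let $h\to0$. With $\mathcal N$ a standard normal variable, we obtain
$$\int_0^1E\,\Psi_*(v+a\sqrt\tau\,\mathcal N)\,d\tau\le\Psi_*(v)\qquad\text{for all }v,a .$$
This inequality passes to mollifications of the Lipschitz function $\Psi_*$. Taylor expansion at $a=0$ shows that their second derivatives are nonpositive. Hence $\Psi_*$ is concave. $\square$

Proposition 3.2 controls only an average of $Dg$. To remove the average, we change the law of the position while leaving the gradient almost fixed.

**Lemma 3.3.** *Let $K$ be bounded and continuous on $\mathbb R\times\mathcal P_2$. Suppose that*
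$$E[\nabla\Phi(\xi)K(\xi,\mathcal L(\xi))]\ge0\quad\text{for all }\xi\in L^2(\mathcal F_T)\text{ with }\mathcal L(\xi)\in O_T. \tag{3.4}$$
*Extend the probability space by a uniform variable $U$ independent of $\mathcal F_T$. Let $\xi\in L^2(\mathcal F_T\vee\sigma(U))$ have its law in $O_T$, and put $\eta=E[\xi|\mathcal F_T]$. Then $E[\nabla\Phi(\eta)K(\xi,\mathcal L(\xi))]\ge0$.*

*Proof.* It suffices to approximate the joint law of $(\xi,\nabla\Phi(\eta))$ in $W_2$ by laws of pairs $(\xi_h,\nabla\Phi(\xi_h))$ with $\xi_h\in L^2(\mathcal F_T)$. By density we may assume that
$$\xi=\eta+\sum_j1_{A_j}f_j(U),$$
a finite sum with centred $f_j\in L^2(0,1)$ and $A_j\in\mathcal F_{t_0}$ for some $t_0<T$.

Let $U_h$ be a uniform variable that is a function of $B(T)-B(T-h)$. Define $\xi_h$ by replacing $U$ with $U_h$. Let $(Y^h,Z^h)$ and $(Y,Z)$ be the trajectories of $\xi_h$ and $\eta$. They are bounded in $\mathcal S^2\times\mathbb L^2$, and $E[\xi_h-\eta|\mathcal F_{T-h}]=0$ for small $h$. Therefore
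$$\|Y^h(T-h)-Y(T-h)\|_2\le C\sqrt h.$$
Stability of (1.1) on $[0,T-h]$ and Lemma 2.4(1) now give $\nabla\Phi(\xi_h)\to\nabla\Phi(\eta)$ in $L^2$.

Finally, $\eta$ and $\nabla\Phi(\eta)$ differ by $o(1)$ in $L^2$ from their conditional expectations given $\mathcal F_{T-h}$. Since $U_h$ is independent of $\mathcal F_{T-h}$, the joint laws converge. $\square$

**Proposition 3.4.** *If (3.4) always holds with equality, then $K=0$ on $\mathbb R\times O_T$.*

*Proof.* Applying Lemma 3.3 to $\pm K$, we see that its conclusion holds with equality. Fix $n\in O_T$.

We first find $\eta$ with law arbitrarily close to $n$ and with $\nabla\Phi(\eta)$ nonconstant. Use the approximation in the preceding proof for a variable of law $n$ that is a function of $U$ alone. Since $E\nabla\Phi(\bar n)>0$, it yields $\eta_0\in L^2(\mathcal F_T)$ with law close to $n$ and $c=E\nabla\Phi(\eta_0)>0$. Lemma 3.1 with $s=T$ then yields $\eta$ close to $\eta_0$ such that
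$$E\nabla\Phi(\eta)>c/2,\qquad P(\nabla\Phi(\eta)<c/2)>0.$$

Let $S=\{\nabla\Phi(\eta)>E\nabla\Phi(\eta)\}$ and $J=1_S-P(S)$. Then $|J|\le1$, $EJ=0$ and $E[J\nabla\Phi(\eta)]>0$. Fix $y,a\in\mathbb R$. For $\beta\in\{0,1\}$, use $U$ to construct $\xi^\beta$ whose conditional law given $\mathcal F_T$ is
$$(1-\varepsilon)\,\delta_{(\eta-\varepsilon y)/(1-\varepsilon)}+\varepsilon\Big[\frac{1+\beta J}2\,\delta_y+\frac{1-\beta J}4\,(\delta_{y-a}+\delta_{y+a})\Big].$$
Both variables have conditional mean $\eta$. They have the same law $n^\varepsilon$, which tends to $\mathcal L(\eta)$ as $\varepsilon\to0$. For small $\varepsilon$, subtracting the two identities from Lemma 3.3 gives
$$2K(y,n^\varepsilon)=K(y-a,n^\varepsilon)+K(y+a,n^\varepsilon).$$
Let $\varepsilon\to0$, and then let $\mathcal L(\eta)\to n$. We find that $K(\cdot,n)$ is affine. Being bounded, it is a constant $K_0$.

A last application of Lemma 3.3, with $\xi$ of law $n$ independent of $\mathcal F_T$, gives $K_0\,E\nabla\Phi(\bar n)=0$. Thus $K_0=0$. $\square$

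### 3.2. Monotone risk measures

We call $\varphi$ *classical* if it is generated by some driver that satisfies (A) and does not depend on $n$.

**Theorem 3.5.** *Let $w$ be a regular weight.*

1. *Suppose $I(w)=\infty$. If $g$ satisfies (A), is Lipschitz for $\|\cdot\|_w$, and generates a monotone $\varphi$, then for each $t\in[0,T]$ the function $g(t,\cdot)$ is independent of $z$ or independent of $n$.*
2. *Suppose $I(w)<\infty$, and put $\Psi(v)=\int_0^vk_{x_1}$. The driver*
$$g(y,z,n)=z+\int\Psi(v-y)\,n(dv)$$
*satisfies (A) and is Lipschitz for $\|\cdot\|_w$. Its risk measure is monotone, satisfies $\varphi(\xi+a)=\varphi(\xi)-a$ for $a\in\mathbb R$, and is not classical.*

*Proof.* (1) Fix $s\in(0,T]$. We claim that $\lambda(s)\ge0$ along every trajectory with $N(s)\in O_s$.

Otherwise, take $\ell_*<0$ and $q$ large in Lemma 3.1. For every $M$ this gives a trajectory with $P(\lambda'(s)<-M)>0$. Monotonicity gives $\lambda'(T)\ge0$, so by (2.4)
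$$0\le E\big[e^{-\int_s^T\partial_yg\,dt}\lambda'(T)\,\big|\,\mathcal F_s\big]\le\lambda'(s)+C,$$
with $C$ independent of the trajectory. This is a contradiction when $M>C$.

Every trajectory on $[0,s]$ extends to $[0,T]$, and $\lambda(s)$ is the gradient for the horizon $s$. So the hypothesis of Proposition 3.2(1) holds for that horizon. We use nothing else about monotonicity, and may therefore assume $s=T$.

For $\mathcal L(\xi)\in O_T$, the function $\psi_{\xi,z}$ is nonnegative and dual to $\|\cdot\|_w$. It vanishes by Lemma 2.3(2). Proposition 3.4, with $K(y,n)=Dg(T,y,z,n;v)$, gives $Dg(T,y,z,n;v)=0$ for all $y,z,v$ and all $n\in O_T$.

If $O_T$ is empty, $g(T,\cdot)$ is independent of $z$. Otherwise take $n\in O_T$ and any $n'\in\mathcal P_2$, and consider
$$\{\alpha\in[0,1]:\ g(T,\cdot,\cdot,n_\alpha)=g(T,\cdot,\cdot,n)\}. \tag{3.5}$$
This set is closed and contains $0$. At each of its points, $n_\alpha$ lies in the open set $O_T$, so (2.1) shows that it is also open. Hence it contains $1$, and $g(T,\cdot)$ is independent of $n$.

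The case $t=0$ follows because the set of times at which $g$ depends on both variables is open.

(2) Here $Dg=k_{x_1}(v-y)$, and (A) is clear. Lemma 2.3(3) gives the Lipschitz property. Inequality (2.3) holds because $\Psi$ is increasing and Lipschitz, so $\varphi$ is monotone. Translating $y$ and $n$ together leaves $g$ unchanged, which gives $\varphi(\xi+a)=\varphi(\xi)-a$.

For $\xi=0$ we have $Y=Z=0$. With $k=k_{x_1}(0)>0$, equation (2.4) becomes $d\lambda=k(1-\lambda)dt+\lambda\,dB$, and $\lambda>0$. For $0<t<T$, the variable
$$E[\nabla\Phi(0)|\mathcal F_t]=1+e^{-k(T-t)}(\lambda(t)-1)$$
is thus nonconstant and bounded away from zero. For a classical $\varphi$, the adjoint equation at $\xi=0$ has deterministic coefficients and $\psi=0$. The same conditional expectation is then constant or lognormal. $\square$

### 3.3. Convex risk measures

For convexity, no choice of weight helps.

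**Theorem 3.6.** *Let $w$ be any weight. Let $g$ satisfy (A), be independent of $t$, and generate a convex $\varphi$.*

1. *If $g$ is Lipschitz for $\|\cdot\|_w$, then $g$ is independent of $z$ or independent of $n$. If in addition $g(y+a,z,n*\delta_a)=g(y,z,n)-ra$ identically, for some constant discount rate $r$, then $\varphi$ is classical.*
2. *If $g$ is Lipschitz for $\|\cdot\|_{w,*}$ and $\delta_m\in O_T$ for every $m\in\mathbb R$, then $g(y,z,n)=f(y,z,\bar n)$ for a Lipschitz $C^1$ function $f$. If $\varphi$ is also monotone, then $f$ is nondecreasing in its last variable.*

*Proof.* Let $\mathcal L(\xi)\in O_T$. By Proposition 3.2(2) and Lemma 2.3(1), $\psi_{\xi,z}$ is zero in case (1) and constant in case (2).

(1) The alternative follows from Proposition 3.4 and (3.5), as before. For the second assertion we may assume that $g$ is independent of $z$. Then
$$|g(y,n)+ry|=|g(0,n*\delta_{-y})|\le C+C\int\|\delta_{v-y}-\delta_0\|_w\,n(dv).$$
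By dominated convergence, $\|\delta_a-\delta_0\|_w=o(|a|)$ as $|a|\to\infty$. The trajectory of $a\xi$ has norm $O(1+|a|)$. Therefore
$$\Phi(a\xi)-ae^{-rT}E\xi=E\int_0^Te^{-rt}\big(g(t)+rY(t)\big)dt=o(|a|).$$
A concave function of $a$ that is $o(|a|)$ at both ends is constant. Hence $\Phi(\xi)=\Phi(0)+e^{-rT}E\xi$. This functional is generated by the driver $-ry+c$ for a suitable constant $c$.

(2) Apply Proposition 3.4 to $K(y,n)=Dg(y,z,n;v)-Dg(y,z,n;0)$. It shows that $Dg$ is independent of $v$ when $n\in O_T$. By (2.1), $g$ is constant along segments in $O_T$ on which the mean is constant.

The argument for (3.5), on the segment from $\delta_{\bar n}$ to $n$, gives $g(y,z,n)=f(y,z,\bar n)$ with $f(y,z,m)=g(y,z,\delta_m)$. Applying (2.1) to translates of $n$ gives $Dg=\partial_mf$.

Suppose that $\varphi$ is monotone. Proposition 3.2(1) and Lemma 3.3, with $\xi$ independent of $\mathcal F_T$, give
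$$\int\partial_mf(u,z,m)\,n(du)\ge0\qquad\text{whenever }\bar n=m.$$
Take $n=(1-\varepsilon)\delta_y+\varepsilon\delta_{y+(m-y)/\varepsilon}$ and let $\varepsilon\to0$. Since $\partial_mf$ is bounded, we obtain $\partial_mf(y,z,m)\ge0$. $\square$

**Example 3.7.** The following drivers mark the limits of the two theorems.

1. *Law dependence can survive when $z$ is absent.* The driver
$$g(n)=\varepsilon\int e^{-v^2/4}n(dv)=\frac{\varepsilon}{\sqrt\pi}\int\hat n(x)e^{-x^2}dx$$
is Lipschitz for the Gaussian norm. With $b=\sup|Dg|$, equation (2.4) gives $\lambda(T)\ge2-e^{bT}$. So $\varphi$ is monotone for small $\varepsilon$.

2. *Assumption (A) alone gives no collapse.* Let $g=F(z)+\int\chi(v-y)n(dv)$, where $F,\chi$ are concave, Lipschitz and $C^1$, $F$ is nonconstant, and $\chi$ is increasing and not affine. Comparison holds for every horizon, so $\lambda\ge0$. The right side of (2.5) is then nonpositive by concavity. Thus $\varphi$ is monotone and convex, although $g$ depends on $z$ and on more than the mean.

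3. *The bound on $\partial_zg$ matters.* In the previous formula take $F(z)=-z^2/2$ and $\chi(u)=ue^{-u/2-u^2/4}$. Since $|\hat\chi(x)|\le C(1+|x|)e^{-x^2}$, the driver is Lipschitz in $n$ for the Gaussian norm. The function $e^{-y}\chi(v-y)$ is antisymmetric in $(y,v)$. By Itô's formula, $Ee^{-Y(t)}$ is constant along every solution with bounded $Y$. On these solutions $\varphi(\xi)=\ln Ee^{-\xi}$, which is monotone and convex.

## 4. Mean-field risk minimization

Theorem 3.6(2) leaves the drivers that increase with the mean. We test them in the market of [AC19], under full information.

The bond has price $1$, and the stock has deterministic drift $b_0$ and volatility $\sigma_0\neq0$. We assume that $\theta=b_0/\sigma_0$ is bounded and nonzero a.e. Let
$$d\Gamma=-\theta\Gamma\,dB,\qquad\Gamma(0)=1.$$
The market is complete, and the square-integrable claims of price $x_0>0$ form the set
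$$\mathcal X=\{\xi\in L^2(\mathcal F_T):E[\Gamma(T)\xi]=x_0\}.$$
Below, $\mathcal C$ denotes either $\mathcal X$ or its subset of strictly positive claims.

**Theorem 4.1.** *Let $g=f(t,y,z,\bar n)$, where $f(t,y,z,m)$ is deterministic, continuous, uniformly Lipschitz in $(y,z,m)$ and nondecreasing in $m$. Let $\varphi^m$ be generated by the driver $f(\cdot,m)$ with $m$ frozen. Then*
$$\inf_{\mathcal C}\varphi=\lim_{m\to\infty}\ \inf_{\mathcal C}\varphi^m .$$

*Proof.* By the ordinary comparison theorem, $\varphi^m$ is nonincreasing in $m$, and $\varphi(\xi)\ge\varphi^m(\xi)$ when $m\ge\max_tEY(t)$. This proves "$\ge$".

For the converse, we raise the mean by buying a cheap lottery ticket. Fix $\xi\in\mathcal C$, $m\in\mathbb R$, $\varepsilon\in(0,1)$ and $\tau\in(0,T)$. For $\gamma>0$ the event $A=\{\Gamma(\tau)\le\gamma\}$ has positive probability. Put
$$\xi'=(1-\varepsilon)\xi+\frac{\varepsilon x_0\,1_A}{E[\Gamma(\tau)1_A]}\in\mathcal C .$$
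Let $Y$ and $Y'$ correspond to $(1-\varepsilon)\xi$ and $\xi'$. Since (2.3) holds, $Y'\ge Y$.

Consequently $\delta Y$ solves a linear BSDE with bounded coefficients and a nonnegative source. Its terminal value is nonnegative and $\mathcal F_\tau$-measurable. Hence $\delta Y(t)\ge e^{-CT}\delta Y(T)$ for $t\ge\tau$. With $m_0=\min_tEY(t)$, we get
$$EY'(t)\ge m_0+e^{-CT}\frac{\varepsilon x_0}\gamma\,1_{\{t\ge\tau\}}.$$
For small $\gamma$ this exceeds $m$ on $[\tau,T]$. By comparison, $\varphi(\xi')$ is at most the risk of $(1-\varepsilon)\xi$ for the driver
$$f(\cdot,m_0)1_{\{t<\tau\}}+f(\cdot,m)1_{\{t\ge\tau\}}.$$
The number $m_0$ does not depend on $\tau$. Letting $\tau\to0$ and then $\varepsilon\to0$, stability of BSDEs gives $\inf_{\mathcal C}\varphi\le\varphi^m(\xi)$. $\square$

**Corollary 4.2.**

1. *Assume all the hypotheses of Theorem 3.6(2), including monotonicity, and put $f^\infty=\lim_{m\to\infty}f(\cdot,\cdot,m)$. Either $f^\infty\equiv+\infty$ and $\inf_{\mathcal C}\varphi=-\infty$, or $f^\infty$ is Lipschitz and $\inf_{\mathcal C}\varphi$ is the minimal risk for the driver $f^\infty(y,z)$.*
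2. *In (1.2), let $r,r'$ be deterministic and continuous, and let $F=F(z)$ be Lipschitz, $C^1$ and nonconstant. If $\varphi$ is monotone and $\inf_{\mathcal C}\varphi>-\infty$, then $r'\equiv0$.*

*Proof.* (1) The functions $f(\cdot,\cdot,m)$ have a common Lipschitz constant, which gives the alternative for $f^\infty$. In the first case, comparison with the driver $f(0,0,m)-C|y|-C|z|$ gives $\varphi^m(x_0)\to-\infty$. In the second, $\varphi^m(\xi)$ decreases to the risk for $f^\infty$, and we interchange the two infima in Theorem 4.1.

(2) Here $O_t=\mathcal P_2$ and $Dg=-r'(t)$. As shown in the proof of Theorem 3.5, Proposition 3.2(1) applies at every horizon. Taking $\xi$ constant gives $r'\le0$, so Theorem 4.1 applies. The value $\varphi^m(x_0)$ is affine in $m$, with slope $\int_0^Tr'(t)e^{-\int_0^tr}dt$. This slope is negative unless $r'\equiv0$. $\square$

### 4.1. Optimal portfolio for the quadratic driver

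The explicit example of [AC19] is not Lipschitz in $z$. It reads
$$dY(t)=\big(r_0(t)EY(t)+\tfrac12Z(t)^2\big)dt+Z(t)\,dB(t), \tag{4.1}$$
where we take $r_0$ bounded and deterministic. The optimizer proposed there is $Z=\theta$. Its terminal wealth is Gaussian, so to include it we impose no sign constraint. We minimize $-Y(0)$ over the solutions of (4.1) with bounded $Z$ and $Y(T)\in\mathcal X$.

Put
$$c(t)=\exp\Big(\int_t^Tr_0(s)\,ds\Big)-1,$$
so that $dc=-r_0(1+c)dt$ and $c(T)=0$. Apply Itô's formula to $(\Gamma+c)Y$ and take expectations. The terms containing $EY$ cancel, and the budget constraint becomes
$$(1+c(0))\,Y(0)=x_0+E\int_0^T\Big(\theta\Gamma Z-\tfrac12(\Gamma+c)Z^2\Big)dt. \tag{4.2}$$
Thus every bounded progressive $Z$ is admissible, with $Y(0)$ given by (4.2).

If $c\ge0$ on $[0,T]$, the integrand has the unique maximizer $\theta\Gamma/(\Gamma+c)$, which is bounded. If $c$ is negative somewhere, the set $\{\Gamma+c<0\}$ has positive $dt\otimes P$-measure, because $\Gamma(t)$ is lognormal for $t>0$. Then $Z=k1_{\{\Gamma+c<0\}}$ sends $Y(0)$ to $+\infty$ as $k\to\infty$. We have proved the following.

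**Theorem 4.3.** *Consider the solutions of (4.1) with bounded $Z$ and $Y(T)\in\mathcal X$. The minimal risk is finite if and only if $\int_t^Tr_0(s)ds\ge0$ for all $t\in[0,T]$. In that case it equals*
$$-e^{-\int_0^Tr_0(s)ds}\Big(x_0+\frac12\int_0^T\theta(t)^2\,E\Big[\frac{\Gamma(t)^2}{\Gamma(t)+c(t)}\Big]dt\Big),$$
*and it is attained only at $Z=\theta\Gamma/(\Gamma+c)$.*

In particular, the choice $Z=\theta$ underlying [AC19, Theorem 4.2] is optimal only when $r_0=0$ a.e. The value is then the familiar $-x_0-E[\Gamma(T)\ln\Gamma(T)]$; see [ØS14].
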